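# Necessary and sufficient conditions for strong consistency in nonparametric regression with NOD errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear estimators in fixed design regression with mean zero, negatively orthant dependent (NOD) errors under a moment condition of order $p>1$. For triangular arrays of errors we compute exactly the worst almost sure upper limit of the stochastic error, for arbitrary weights and any normalization. When the absolute weights have bounded sums and the bias tends to zero, strong consistency for all such errors is equivalent to one counting condition on the weights.

For a single error sequence we obtain criteria of two kinds. The first is uniform in the argument and needs polynomial decay and covering assumptions on the weights. The second covers all numberings of the design points; for rates it needs $p>2$ and localized weights.

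For polynomially decaying weights, the consistency criterion remains valid if the orthant inequalities hold only up to a polynomial factor and only for sets of at most $d_n$ errors, where $d_n/\log n\to\infty$. For arrays it can fail when $d_n=O(\log n)$.

**AMS Mathematical Subject Classification:** 62G08; 62G20; 60F15.

**Keywords:** NOD errors, strong consistency, complete convergence, convergence rate, nearest neighbor weights

## 1 Introduction

Suppose that we observe
$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n, \tag{1.1}$$
at nonrandom points $x_{ni}$ of a set $A\subset\mathbb R^q$, with mean zero errors. The unknown function $g$ is estimated by
$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni},$$
where the weights are nonrandom and may have either sign.

This estimator goes back to Georgiev [1]. Liang and Jing [2] studied it for negatively associated errors, and Yang, Wang, Wang and Hu [3] for NOD errors. The almost sure results of [3] assume
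$$\sum_{i=1}^n|W_{ni}(x)|\le C,\qquad \max_{i\le n}|W_{ni}(x)|=O(n^{-1/2}\log^{-3/2}n), \tag{1.2}$$
together with conditions that make the bias $O(n^{-1/4})$. Theorem 2.3 there asserts strong consistency under bounded second moments. Theorem 2.4 asserts the rate $O(n^{-1/4})$, and its proof uses bounded fourth moments. Later work treats widely orthant dependent (WOD) errors. Shen [4] and Zhu et al. [5] proved strong consistency, Chen et al. [6] proved complete consistency for arrays, and He [7] obtained rates approaching $n^{-1/3}$ for the Priestley–Chao estimator.

For independent variables, sufficient conditions on general weights were given by Pruitt [8], Stout [9] and Li et al. [10]. Necessary and sufficient conditions are known for special weights: see Jamison et al. [11] for weighted averages, and Asmussen and Kurtz [12] for subsequences of arithmetic means. We know of no earlier characterization for the general weights in $g_n$, even with independent errors.

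The notions of dependence that we use rest on the inequalities
$$P(\xi_i>z_i,\ i\in I)\le M\prod_{i\in I}P(\xi_i>z_i),\qquad P(\xi_i\le z_i,\ i\in I)\le M\prod_{i\in I}P(\xi_i\le z_i). \tag{1.3}$$

**Definition 1.1** *A family $(\xi_i)$ is NOD if (1.3) holds with $M=1$ for all finite $I$ and all real $z_i$.*

**Definition 1.2** *A family $(\xi_i)$ is $d$-wise WOD with coefficient $M\ge1$ if (1.3) holds for all $I$ with at most $d$ elements and all real $z_i$.*

For the first notion see Joag-Dev and Proschan [13]. Without the restriction on $I$, the second is due to Wang et al. [14].

In this article we replace (1.2) by conditions that are necessary as well as sufficient, and we determine the best rates. Several ingredients have earlier sources. Counting large weights is an idea of [11], and the exponential series in (2.3) goes back to Hill [15]. The division of rows in the proof of Theorem 2.2 is modeled on Wittmann [16]. Theorem 2.3 uses generic chaining [17, 18], and Lemma 3.8 uses the classical greedy rule for scheduling unit jobs with deadlines. Moments of logarithmic order, used for Theorem 2.5, are a standard tool under limited independence [19].

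Throughout, $C$ is a constant that may change from line to line, and $Z=(Z_i)$ is a sequence of independent standard normal variables. We write $\|b\|_u$ for the $\ell^u$ norm, $b^\pm$ for positive and negative parts, $\langle b,\xi\rangle=\sum_ib_i\xi_i$, and $\tau_y(z)=\max(-y,\min(z,y))$. Section 2 states the results, Section 3 collects lemmas, and Section 4 contains the proofs.

## 2 The main results

Fix $p>1$, a point $x\in A$ and numbers $r_n>0$. Put $a_{ni}=W_{ni}(x)/r_n$ for $i\le n$ and $a_{ni}=0$ for $i>n$. Write $a_n=(a_{ni})_i$ and
$$S_n=\frac{g_n(x)-Eg_n(x)}{r_n}=\sum_{i=1}^na_{ni}\varepsilon_{ni}.$$
When $x$ varies we write $a_n(x)$ and $S_n(x)$.

In the *array scheme* nothing is assumed about the joint law of different rows. In the *sequence scheme* $\varepsilon_{ni}=\varepsilon_i$ for all $n\ge i$. Either scheme may be combined with either of two moment conditions:

- **(BM)** The law of $\varepsilon_{ni}$ depends only on $i$, and $\sup_{n,i}E|\varepsilon_{ni}|^p<\infty$.
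- **(SD)** $P(|\varepsilon_{ni}|>t)\le CP(|X|>t)$ for all $n,i$ and $t>0$, where $E|X|^p<\infty$.

Once a scheme and a moment condition are chosen, we call errors *admissible* if they conform to both, have mean zero, and are NOD within each row. For $p\ge2$ let $\sigma^2=\sup_{n,i}E\varepsilon_{ni}^2$; bounds involving $\sigma$ concern the nontrivial case $\sigma>0$.

Let $c_i=\sup_n|a_{ni}|$ and define
$$N_i(t)=\begin{cases}\#\{n:|a_{ni}|>t\}&\text{for arrays},\\ I(c_i>t)&\text{for sequences},\end{cases}\qquad K=\begin{cases}\sum_i\sup_{t>0}t^pN_i(t)&\text{under (BM)},\\ \sup_{t>0}t^p\sum_iN_i(t)&\text{under (SD)}.\end{cases} \tag{2.1}$$
In all four cases $\sum_iN_i(t)\le Kt^{-p}$. For sequences under (BM), $K=\sum_ic_i^p$.

A *numbering* permutes, for each $n$, the $n$ design points together with their weights. Conditions such as (1.2) do not depend on the numbering. Neither do
$$\nu(t)=\inf_{m\in\{0,1,2,\dots\}}\big(m+\#\{(n,i):n>m,\ |a_{ni}|>t\}\big),\qquad K^*=\begin{cases}\int_0^\infty pt^{p-1}\nu(t)\,dt&\text{under (BM)},\\ \sup_{t>0}t^p\nu(t)&\text{under (SD)}.\end{cases} \tag{2.2}$$

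For consistency we make two standard assumptions:

$(H_1)$ $\sup_n\sum_i|W_{ni}(x)|<\infty$;

$(H_2)$ $\sum_iW_{ni}(x)g(x_{ni})\to g(x)$.

**Theorem 2.1** *Let $r_n=1$ and assume $(H_1)$ and $(H_2)$.*

*(i) In the array scheme, $g_n(x)\to g(x)$ a.s. for all admissible errors if and only if $K<\infty$. In that case $\sum_nP(|g_n(x)-g(x)|>\eta)<\infty$ for every $\eta>0$.*

*(ii) In the sequence scheme, suppose that $\sum_n\max_i|W_{ni}(x)|^J<\infty$ for some $J>0$. Then $g_n(x)\to g(x)$ a.s. for all admissible errors if and only if $K<\infty$.*

*(iii) In the sequence scheme, $g_n(x)\to g(x)$ a.s. for all admissible errors and all numberings if and only if $K^*<\infty$.*

For rates it is enough to study $S_n$, since the bias is nonrandom and zero errors are admissible. For a nonnegative sequence $v=(v_n)$ let
$$\Lambda(v)=\inf\Big\{\lambda>0:\sum_{n:\,v_n>0}\exp\Big(-\frac{\lambda^2}{2v_n^2}\Big)<\infty\Big\}\in[0,\infty]. \tag{2.3}$$
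Put $s_n=\|a_n^+\|_2+\|a_n^-\|_2$ and $\Lambda=\Lambda((s_n))$.

**Theorem 2.2** *Consider the array scheme, with arbitrary weights and arbitrary $r_n>0$.*

*(i) If $K=\infty$, there are independent symmetric admissible errors with $\limsup_n|S_n|=\infty$ a.s.*

*(ii) If $K<\infty$, all admissible errors satisfy $\sum_nP(|S_n|>\lambda)<\infty$ for every $\lambda>0$ when $p<2$, and for every $\lambda>\sigma\Lambda$ when $p\ge2$.*

*(iii) There are admissible errors with standard normal marginals such that $\limsup_n|S_n|=\Lambda$ a.s.*

*Consequently, $g_n(x)-Eg_n(x)=O(r_n)$ a.s. for all admissible errors if and only if $K<\infty$ and $\Lambda<\infty$. The same holds with $o(r_n)$ and $\Lambda=0$.*

To treat the sequence scheme uniformly on a set $A_0\subset A$, we assume that, for some $\delta,\kappa>0$ and all $n$:

$(H_3)$ $\sup_{x\in A_0}\|a_n(x)\|_p^p\le Cn^{-\delta}$;

$(H_4)$ there is $A_n\subset A_0$ with at most $Cn^\kappa$ points such that every $x\in A_0$ has some $x'\in A_n$ with $\|a_n(x)-a_n(x')\|_1\le1/n$.

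Condition $(H_4)$ is automatic if $A_0$ is a single point. In this setting $K$ is formed with $c_i=\sup_n\sup_{x\in A_0}|a_{ni}(x)|$, and we put
$$\Gamma=\limsup_n\sup_{x\in A_0}|\langle a_n(x),Z\rangle|.$$
By the zero–one law, $\Gamma$ is a.s. a constant determined by the weights and $(r_n)$.

**Theorem 2.3** *In the sequence scheme, assume $(H_3)$ and $(H_4)$, and let $L=\limsup_n\sup_{x\in A_0}|S_n(x)|$.*

*(i) If $K=\infty$, then $L=\infty$ a.s. for some independent admissible errors.*

*(ii) If $K<\infty$, all admissible errors satisfy $L=0$ a.s. when $p\le2$, and $L\le C_0\sigma\Gamma$ a.s. when $p>2$. Here $C_0$ is an absolute constant.*

*Consequently, $\sup_{x\in A_0}|g_n(x)-Eg_n(x)|=O(r_n)$ a.s. for all admissible errors if and only if $K<\infty$ and $\Gamma<\infty$. The same holds with $o(r_n)$ and $\Gamma=0$.*

We return to a fixed $x$. If all numberings are considered, no decay assumption is needed. For the lower bound we use

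$(H_5)$ $\|a_n\|_1=o(\sqrt n\,\|a_n\|_2)$,

which holds, for example, if row $n$ has $o(n)$ nonzero weights.

**Theorem 2.4** *Consider the sequence scheme with $p>2$.*

*(i) If $K^*=\infty$, then $\limsup_n|S_n|=\infty$ a.s. for some numbering and some independent admissible errors.*

*(ii) If $K^*<\infty$, then $\limsup_n|S_n|\le\sigma\Lambda$ a.s. for every numbering and all admissible errors.*

*(iii) If $K^*<\infty$ and $(H_5)$ holds, then for some numbering the errors $\varepsilon_i=Z_i$ give $\limsup_n|S_n|\ge\Lambda/\sqrt2$ a.s. If the weights are nonnegative, this upper limit equals $\Lambda$.*

The last theorem concerns the amount of negative dependence that consistency requires.

**Theorem 2.5** *Let $r_n=1$. Assume $(H_1)$, $(H_2)$ and $\max_i|W_{ni}(x)|=O(n^{-\delta})$ for some $\delta>0$. In the definition of admissibility, replace NOD by the requirement that row $n$ be $d_n$-wise WOD with coefficient $M_n$, where $1\le M_n=O(n^\kappa)$ for some $\kappa\ge0$.*

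*(i) If $d_n/\log n\to\infty$, then in either scheme $g_n(x)\to g(x)$ a.s. for all such errors if and only if $K<\infty$.*

*(ii) Suppose that $d_n=O(\log n)$ and that row $n$ consists of $k_n\sim n^\alpha$ weights $1/k_n$ and otherwise zeros, with $0<\alpha<1$. In the array scheme there are such errors, with values $\pm1$ and $M_n=1$, for which a.s. $g_n(x)\not\to g(x)$. Yet $K<\infty$ whenever $p>1+1/\alpha$.*

**Remark 2.1** If $\|a_n\|_\infty\le b_n$ with $b_n$ nonincreasing, then $\nu(t)\le\#\{n:b_n>t\}$. Under (BM) this gives $K^*\le\sum_nb_n^p$, and Lemma 3.8 gives $K^*\ge\sum_n\|a_n\|_\infty^p$. So for sequences with bounded second moments, the exponent $3/2$ in (1.2) can be lowered to any number above $1/2$, but not to $1/2$.

With bounded fourth moments, (1.2) and $r_n=(n\log n)^{-1/4}$ give $K^*<\infty$ and $s_n^2=O(1/\log n)$. Hence, in the sequence scheme,
$$g_n(x)-Eg_n(x)=O\big((n\log n)^{-1/4}\big)\quad\text{a.s.}$$
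This order is sharp by Theorem 2.4(iii), since the average over $\lceil n^{1/2}\log^{3/2}n\rceil$ points has $\Lambda=\sqrt2$.

Under (SD) and $(H_1)$, with $r_n=1$, the bound $\max_i|W_{ni}|=O(n^{-1/p})$ implies $K^*<\infty$. Pruitt's condition $\max_i|W_{ni}|=O(n^{-1/(p-1)})$ implies $K<\infty$ for arrays.

**Remark 2.2** In [3] each row has the law of an initial segment of one NOD sequence. That model lies within our array scheme. It contains the errors of Theorem 2.2(i), and also independent normal errors, for which $\limsup|S_n|\ge\Lambda/\sqrt2$. The equivalences in Theorems 2.1(i) and 2.2 therefore hold for that model too.

**Remark 2.3** For a fixed numbering in the sequence scheme, we give no criterion without a decay assumption, and $K<\infty$ alone is not enough. Split the positive integers into blocks of sizes $2^{l+1}$, $l\ge1$. Let the nonzero rows run through the averages over all $2^l$-element subsets of the $l$th block. Then $\sum c_i^p<\infty$, but $|S_n|=1$ infinitely often for any errors with values $\pm1$.

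**Example 2.1** Let $A=[0,1]$ and $x_{ni}=i/n$. Give weight $1/k_n$ to the $k_n$ design points nearest to $x$, breaking ties by index.

First take $0<x<1$, $k_n\sim n^\alpha$ and $r_n=n^{-\beta}$, with $0\le2\beta<\alpha<1$. Then $\Lambda=\Gamma=0$ for $A_0=\{x\}$. For arrays, $\sum_iN_i(t)\asymp t^{-(1+\alpha)/(\alpha-\beta)}$ as $t\to0$. For sequences, $c_i\asymp i^{-(\alpha-\beta)}$, and $(H_3)$ holds if $p(\alpha-\beta)\ge1$. Under (SD), therefore, $S_n\to0$ a.s. for all admissible errors exactly when
$$p\ge\frac{1+\alpha}{\alpha-\beta}\quad\text{(arrays)},\qquad p\ge\frac1{\alpha-\beta}\quad\text{(sequences)}.$$
Below these thresholds, Lemma 3.5 gives i.i.d. errors with $\limsup|S_n|=\infty$.

The example in [3] has $\alpha=5/8$. Consistency for arrays then needs $p\ge13/5$. The rate $n^{-1/4}$ needs $p\ge13/3$ for arrays and $p\ge8/3$ for sequences. Thus Theorems 2.3 and 2.4 of [3] must be read in the sequence scheme, and the second moment printed in the latter does not suffice.

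Next take $k_n\sim n^{2/3}\log^{1/3}n$, $r_n=(\log n/n)^{1/3}$ for $n\ge2$, $p=3$ and $A_0=[0,1]$. For each $n$ there are at most $n$ distinct weight vectors. Moreover,
$$c_i=O(i^{-1/3}\log^{-2/3}i),\qquad \|a_n(x)\|_3^3=O(n^{-1/3}),\qquad \|a_n(x)\|_2^2\sim1/\log n.$$
So $(H_3)$ and $(H_4)$ hold, $K<\infty$, and a union bound gives $\Gamma\le2$. If $g$ is Lipschitz, the bias is $O(k_n/n)=O(r_n)$. Every mean zero NOD sequence with bounded third absolute moments therefore satisfies
$$\sup_{0\le x\le1}|g_n(x)-g(x)|=O\big((\log n/n)^{1/3}\big)\quad\text{a.s.}$$
This is the optimal uniform rate of Stone [20]. For these weights no $p<3$ suffices, because then $K=\infty$.

## 3 Some lemmas

**Lemma 3.1** (cf. [14, 21]). *Suppose that $(\xi_i)_{i\in I}$ satisfies (1.3) for all $z_i$, and let the functions $f_i$ be all nondecreasing or all nonincreasing. Then $(f_i(\xi_i))_{i\in I}$ satisfies (1.3) with the same $M$. If also $f_i\ge0$, then $E\prod_If_i(\xi_i)\le M\prod_IEf_i(\xi_i)$.*

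**Lemma 3.2** *Let $\xi_1,\dots,\xi_m$ be mean zero and NOD, with $|b_i\xi_i|\le y$. Let*
$$v\ge\Big(\sum_{b_i>0}b_i^2E\xi_i^2\Big)^{1/2}+\Big(\sum_{b_i<0}b_i^2E\xi_i^2\Big)^{1/2}.$$
*Then for all $w,\eta>0$,*
$$P\big(|\langle b,\xi\rangle|>v\sqrt{2w}+yw\big)\le4e^{-w}, \tag{3.1}$$
$$P\big(|\langle b,\xi\rangle|>\eta\big)\le4\Big(\frac{2ev^2}{\eta y}\Big)^{\eta/(2y)}. \tag{3.2}$$

*Proof.* Let $S$ be the sum over the positive $b_i$, or over the negative $b_i$, and let $v_0^2$ be the sum of the variances of its terms. By Lemma 3.1, the moment generating function of $S$ is at most that of the corresponding independent sum. Hence the inequalities of Bernstein and Bennett [22, Chapter 2] apply:
$$P\big(\pm S>v_0\sqrt{2w}+yw/3\big)\le e^{-w},\qquad P(\pm S>z)\le\big(ev_0^2/(zy)\big)^{z/y}.$$
Combine the bounds for the two sums, with $z=\eta/2$. ∎

For $b\ne0$ we have $\tau_y(b\xi)=b\,\tau_{y/|b|}(\xi)$. So Lemma 3.2 applies, with $2y$ in place of $y$, to $\sum_i[\tau_y(b_i\xi_i)-E\tau_y(b_i\xi_i)]$ whenever $(\xi_i)$ is NOD.

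For a finite metric space $(T,d)$ let $\gamma_j(T,d)=\inf\max_{t\in T}\sum_{l\ge0}2^{l/j}d(t,T_l)$. The infimum is over subsets $T_l\subset T$ with $|T_0|=1$ and $|T_l|\le2^{2^l}$.

**Lemma 3.3** *(a)* (Slepian; see [23]) *If centered Gaussian vectors $G,G'$ have the same variances and $EG_jG_k\le EG'_jG'_k$ for all $j,k$, then $P(G_k\le z_k\ \forall k)\le P(G'_k\le z_k\ \forall k)$.*

*(b)* (see [23]) *If $(G_k)$ is a centered Gaussian sequence and $\sup_k|G_k|<\infty$ a.s., then $E\sup_k|G_k|<\infty$.*

*(c)* (Talagrand [17]) *For finite $T\subset\ell^2$, $\gamma_2(T,\|\cdot\|_2)\le CE\max_{t\in T}\langle t,Z\rangle$.*

*(d)* (Dirksen [18, Theorem 3.5]) *Let $d_1,d_2$ be metrics on a finite set $T$, with diameters $\Delta_1,\Delta_2$. Suppose that $P(|X_t-X_{t'}|\ge\sqrt w\,d_2(t,t')+wd_1(t,t'))\le2e^{-w}$ for $t\ne t'$ and $w\ge0$. Then for $t_0\in T$ and $w\ge1$,*
$$P\Big(\max_{t\in T}|X_t-X_{t_0}|>C\big(\gamma_2(T,d_2)+\gamma_1(T,d_1)+\sqrt w\,\Delta_2+w\Delta_1\big)\Big)\le e^{-w}.$$

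*The constants in (c) and (d) are absolute.*

The normal tail estimates and the two Borel–Cantelli lemmas also give, for any nonnegative sequence $v$,
$$\limsup_nv_nZ_n=\limsup_nv_n|Z_n|=\Lambda(v)\quad\text{a.s.} \tag{3.3}$$

In Lemmas 3.4 and 3.7, $c_i$ may be defined either at a point or over $A_0$.

**Lemma 3.4** *Let $K<\infty$, $u>p$ and $\phi(z)=\min(|z|^u,|z|)$. Assume the chosen moment condition, with arbitrary dependence. In the array scheme, $\sum_{n,i}E\phi(a_{ni}\varepsilon_{ni})<\infty$, and so $\max_i|a_{ni}\varepsilon_{ni}|\to0$ a.s. In the sequence scheme, $\sum_iE\phi(c_i\varepsilon_i)<\infty$, and so $c_i\varepsilon_i\to0$ a.s.*

*Proof.* If a family $(b_j)$ satisfies $\#\{j:|b_j|>t\}\le Dt^{-p}$ for all $t>0$, then
$$\sum_j\phi(b_jz)=\int_0^\infty\phi'(t)\,\#\{j:|b_jz|>t\}\,dt\le D|z|^p\Big(\frac u{u-p}+\frac1{p-1}\Big).$$
Under (BM), apply this for each $i$ to $(a_{ni})_n$, or to the single number $c_i$, with $D=\sup_tt^pN_i(t)$. Then integrate against the law of $\varepsilon_{ii}$ and sum over $i$. Under (SD), use $E\phi(b\varepsilon_{ni})\le CE\phi(bX)$, and apply the inequality to the whole family with $D=K$. ∎

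By treating finitely many indices $i$ separately, one also sees that
$$c_i\xi_i\to0,\quad |t_{ki}|\le c_i,\quad \|t_k\|_\infty\to0\quad\Longrightarrow\quad\sup_i|t_{ki}\xi_i|\to0. \tag{3.4}$$

**Lemma 3.5** *In either scheme, if $K=\infty$, there are independent symmetric admissible errors with $\limsup_n|S_n|=\infty$ a.s. Under (SD) they can be taken identically distributed. In the setting of Theorem 2.3, the same holds for $\sup_{x\in A_0}|S_n(x)|$.*

*Proof.* If the $a_{ni}$ are unbounded, take independent standard normal errors. The variances of $S_n$ are then unbounded, so $P(\sup_n|S_n|\le R)\le\inf_nP(|S_n|\le R)=0$ for every $R$.

Otherwise let $|a_{ni}|\le l_0$ for an integer $l_0\ge1$. Since $K=\infty$, for each integer $l\ge l_0$ we can choose $t_{li}\in(0,l]$ with
$$\sum_it_{li}^pN_i(t_{li})\ge2^ll^p.$$
Under (SD) we can choose them independent of $i$. Let $F_i$ be the symmetric law that places total mass $2^{-l}(t_{li}/l)^p$ on $\pm l/t_{li}$ for each $l\ge l_0$, and the remaining mass at zero. Masses at coinciding points are added. The $p$th absolute moment of $F_i$ is at most $1$.

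Take all error variables independent, those with index $i$ having law $F_i$. For $R>0$ consider $\sum_{n,i}P(|a_{ni}\varepsilon_{ni}|>R)$ in the array scheme, and $\sum_iP(c_i|\varepsilon_i|>R)$ in the sequence scheme. Either sum is at least
$$\sum_{l\ge\max(l_0,R)}2^{-l}l^{-p}\sum_it_{li}^pN_i(t_{li})=\infty.$$
Hence $\sup_{n,i}|a_{ni}\varepsilon_{ni}|=\infty$ a.s.

The vector $(S_n)_{n\le m}$ is a sum of independent symmetric vectors, one for each error variable. Lévy's inequality [23, Proposition 2.3] in the maximum norm gives
$$P\Big(\max_{i\le n\le m}|a_{ni}\varepsilon_{ni}|>R\Big)\le2P\Big(\max_{n\le m}|S_n|>R\Big).$$
Letting $m\to\infty$ and then $R\to\infty$, we get $P(\sup_n|S_n|=\infty)\ge1/2$. The coefficients are bounded, so changing finitely many errors does not affect this event. Its probability is therefore $1$.

For the last assertion the coefficients are bounded by $(H_3)$. Apply the same argument to a countable set of pairs $(n,x)$ that yields the same suprema $c_i$. ∎

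**Lemma 3.6** *For each $k$ let $(\xi_{ki})_i$ be mean zero and NOD, and let $t_k$ be finitely supported. Let $1<\rho\le2$ and $\beta_k=\sum_iE|t_{ki}\xi_{ki}|^\rho$. If $\max_i|t_{ki}\xi_{ki}|\to0$ a.s. and $\sum_k\beta_k^J<\infty$ for some $J>0$, then $\sum_it_{ki}\xi_{ki}\to0$ a.s.*

*Proof.* Fix $\eta>0$ and put $y=\eta/(4J)$. Almost surely the sum eventually equals $\sum_i\tau_y(t_{ki}\xi_{ki})$. The mean of this truncated sum is at most $y^{1-\rho}\beta_k\to0$ in absolute value. The variances of its terms add up to at most $y^{2-\rho}\beta_k$. By (3.2), it deviates from its mean by more than $\eta$ with probability at most $C\beta_k^J$. The Borel–Cantelli lemma finishes the proof. ∎

**Lemma 3.7** *In the sequence scheme let $p>2$ and $K<\infty$, and let the errors be admissible. Discard the indices with $c_i=0$, and put*
$$h_i=c_i^{-1/2},\qquad \xi_i=\tau_{h_i}(\varepsilon_i)-E\tau_{h_i}(\varepsilon_i).$$
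*Let $t_k$ be finitely supported, with $|t_{ki}|\le c_i$ and $\sup_k\|t_k\|_2<\infty$. Suppose that $m_k=\|t_k\|_\infty$ satisfies $\sum_km_k^J<\infty$ for some $J>0$. Then $|t_{ki}|h_i\le m_k^{1/2}$, and $\langle t_k,\varepsilon-\xi\rangle\to0$ a.s.*

*Proof.* The first claim follows from $|t_{ki}|c_i^{-1/2}\le|t_{ki}|^{1/2}$.

The variable $\zeta_i=\varepsilon_i-\xi_i$ is the centered version of $\varepsilon_i-\tau_{h_i}(\varepsilon_i)$, a nondecreasing function of $\varepsilon_i$. So $(\zeta_i)$ is NOD, and
$$|\zeta_i|\le|\varepsilon_i|+E|\varepsilon_i|,\qquad E\zeta_i^2\le\min\big(\sigma^2,\ Cc_i^{(p-2)/2}\big).$$
Since $c_i\to0$, Lemma 3.4 and (3.4) give $\max_i|t_{ki}\zeta_i|\to0$ a.s. If $m_k>0$, at most $K/m_k$ indices have $c_i>m_k^{1/p}$. Separating these from the others,
$$\sum_it_{ki}^2E\zeta_i^2\le\sigma^2Km_k+Cm_k^{(p-2)/(2p)}\|t_k\|_2^2.$$
A sufficiently high power of the right side is summable. Apply Lemma 3.6 with $\rho=2$. ∎

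**Lemma 3.8** *In the sequence scheme, $K^*$ is the maximum of $K$ over all numberings. Moreover, $\#\{n:\|a_n\|_\infty>t\}\le\nu(t)\le K^*t^{-p}$. In particular, $K^*<\infty$ implies $\sum_n\|a_n\|_\infty^{p+1}<\infty$.*

*Proof.* Call an entry *large* if its absolute value exceeds $t$. The first $m$ rows meet only $m$ columns. So for any numbering, at most $\nu(t)$ rows and at most $\nu(t)$ columns contain a large entry. Since $\sum_ic_i^p=\int_0^\infty pt^{p-1}\#\{i:c_i>t\}\,dt$, we get $K\le K^*$ under both moment conditions. The bound $t^p\nu(t)\le K^*$ holds because $\nu$ is nonincreasing.

It remains to attain $K^*$. If for some $t$ there are infinitely many large entries, move an entry of largest absolute value in each row $n$ to column $n$. Then $K=\infty$.

Otherwise list the nonzero entries by nonincreasing absolute value. In that order, let each entry of row $n$ claim the largest column $i\le n$ not yet claimed by an entry of any row. If there is none, set the entry aside. Afterwards fill the unused positions of each row with its remaining entries. This defines a numbering.

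Fix $t$ and consider the moment when exactly the large entries have been treated. Let $m+1$ be the first unclaimed column. Every large entry in a row $n>m$ found column $m+1$ free, and therefore claimed a column beyond $m$. Hence
$$\#\{i:c_i>t\}\ge m+\#\{(n,i):n>m,\ |a_{ni}|>t\}\ge\nu(t).$$
This holds for all $t$ with the same numbering, so $K=K^*$. ∎

## 4 Proofs of the main results

**Proof of Theorem 2.1:** By $(H_2)$, consistency means $S_n\to0$ a.s. Necessity follows from Lemmas 3.5 and 3.8.

For sufficiency put $m_n=\|a_n\|_\infty$. In all three cases $K<\infty$ and $\sum_nm_n^J<\infty$ for some $J$. In (i) this follows from $\#\{n:m_n>t\}\le Kt^{-p}$, in (ii) it is assumed, and in (iii) it is Lemma 3.8. By Lemma 3.4 and (3.4), $\max_i|a_{ni}\varepsilon_{ni}|\to0$ a.s. With $\rho=\min(p,2)$, condition $(H_1)$ gives
$$\sum_iE|a_{ni}\varepsilon_{ni}|^\rho\le Cm_n^{\rho-1}.$$
Lemma 3.6 yields $S_n\to0$ a.s.

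In (i) this conclusion also applies to an array with the same row laws and independent rows. The second Borel–Cantelli lemma then shows that $\sum_nP(|S_n|>\eta)<\infty$ for all $\eta>0$. ∎

**Proof of Theorem 2.2:** Part (i) is Lemma 3.5.

(ii) Put $X_{ni}=a_{ni}\varepsilon_{ni}$. Take $u=2$ if $p<2$, and $u=p+1$ otherwise. By Lemma 3.4, $L_n=\sum_iE\phi(X_{ni})$ is summable. For $0<y\le1$ let
$$T_n(y)=\sum_i[\tau_y(X_{ni})-E\tau_y(X_{ni})].$$
The definition of $\phi$ and $EX_{ni}=0$ give
$$\sum_iP(|X_{ni}|>y)\le y^{-u}L_n,\qquad \Big|\sum_iE\tau_y(X_{ni})\Big|\le\sum_iE|X_{ni}-\tau_y(X_{ni})|\le y^{-u}L_n. \tag{4.1}$$

Let $p<2$. By (4.1), $E|S_n-T_n(1)|\le2L_n$. NOD variables have nonpositive covariances, so splitting by the sign of $a_{ni}$ gives $ET_n(1)^2\le2L_n$. The inequalities of Markov and Chebyshev prove the claim.

Let $p\ge2$. We may assume $\sigma=1$ and $\Lambda<\infty$, so that $s_n\to0$, and we may ignore zero rows. Fix $\lambda>\Lambda$ and $0<\eta<1$. It suffices to prove that for large $n$,
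$$P(|S_n|>\lambda+3\eta)\le CL_n+4\exp\big(-\lambda^2/(2s_n^2)\big). \tag{4.2}$$

*Rows with $L_n\ge s_n^{6u}$.* Take $y=\eta/(12u)$. For large $n$ we have $y^{-u}L_n\le\eta$. By (4.1) and (3.2),
$$P(|S_n|>2\eta)\le y^{-u}L_n+P(|T_n(y)|>\eta)\le y^{-u}L_n+4\Big(\frac{es_n^2}{\eta y}\Big)^{3u}\le CL_n.$$

*Rows with $L_n<s_n^{6u}$.* Take $y=s_n^3$, so that $y^{-u}L_n\le L_n^{1/2}$. If three of the $|X_{ni}|$ exceed $y$, two of the corresponding errors have the same sign. By the NOD property, this event has probability at most
$$\Big(\sum_iP(|X_{ni}|>y)\Big)^2\le L_n.$$
Also $P(\max_i|X_{ni}|>\eta)\le\eta^{-u}L_n$. Outside these two events,
$$|S_n-T_n(y)|\le2\eta+L_n^{1/2}.$$
Inequality (3.1), with $v=s_n$ and $w=\lambda^2/(2s_n^2)$, gives
$$P\big(|T_n(y)|>\lambda+\lambda^2s_n\big)\le4\exp\big(-\lambda^2/(2s_n^2)\big).$$
Since $\lambda^2s_n+L_n^{1/2}\to0$, (4.2) follows.

(iii) Let $e_\pm=a_n^\pm/\|a_n^\pm\|_2\in\mathbb R^n$, with $e_\pm=0$ if $a_n^\pm=0$. Consider
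$$\Sigma_n=I_n-e_+e_-^{\mathsf T}-e_-e_+^{\mathsf T}.$$
The vectors $e_+$ and $e_-$ are nonnegative and have disjoint supports. So $\Sigma_n$ has unit diagonal, nonpositive entries off the diagonal, and eigenvalues in $\{0,1,2\}$. By Lemma 3.3(a) and symmetry, the law $N(0,\Sigma_n)$ is NOD.

Take independent rows with these laws. The $S_n$ are then independent centered normal variables with
$$ES_n^2=\|a_n\|_2^2+2\|a_n^+\|_2\|a_n^-\|_2=s_n^2.$$
Now (3.3) proves (iii). The final equivalences follow from (i)–(iii). ∎

**Proof of Theorem 2.3:** Part (i) is Lemma 3.5. The final equivalences follow from (i) and (ii), because $Z$ is admissible.

We prove (ii). Since $p>1$, we have $\sum_iP(|\varepsilon_i|>\eta i)<\infty$ for every $\eta>0$. Thus $n^{-1}\max_{i\le n}|\varepsilon_i|\to0$ a.s., and likewise for $Z$. List the vectors $a_n(x)$, $x\in A_n$, in order of increasing $n$, as $t_1,t_2,\dots$. By $(H_4)$,
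$$L=\limsup_k|\langle t_k,\varepsilon\rangle|,\qquad \Gamma=\limsup_k|\langle t_k,Z\rangle|\quad\text{a.s.}$$
By $(H_3)$ and $(H_4)$, $\sum_k\|t_k\|_p^J<\infty$ for some $J$. If $p\le2$, then Lemma 3.4, (3.4) and Lemma 3.6 with $\rho=p$ give $L=0$.

Let $p>2$. We may assume $\sigma=1$ and $\Gamma<\infty$. Put $G_k=\langle t_k,Z\rangle$. Then $P(|G_k|>\Gamma+1)\to0$, which forces $\|t_k\|_2\to0$. By Lemma 3.3(b) and dominated convergence,
$$E\sup_{k\ge N}|G_k|\to\Gamma\qquad(N\to\infty). \tag{4.3}$$

By Lemma 3.7 we may replace $\varepsilon$ by $\xi$. In the notation of that lemma put $\|t\|_*=\sup_i|t_i|h_i$, so that $\|t_k\|_*\le m_k^{1/2}$. Apply (3.1) with $2w$ in place of $w$, and use $\min(1,4e^{-2w})\le2e^{-w}$. This shows that $X_t=\langle t,\xi\rangle$ satisfies the hypothesis of Lemma 3.3(d), with
$$d_2(t,t')=3\|t-t'\|_2,\qquad d_1(t,t')=4\|t-t'\|_*.$$

Take $T=\{0\}\cup\{t_k:N\le k\le N'\}$ and $t_0=0$. Both diameters of $T$ tend to zero as $N\to\infty$, uniformly in $N'$. By Lemma 3.3(c),
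$$\gamma_2(T,d_2)\le CE\sup_{k\ge N}|G_k|.$$

To bound $\gamma_1$, let $\omega_N=\sum_{k\ge N}m_k^J$, which tends to zero. Put $T_0=\{0\}$. For $l\ge1$ let $T_l$ consist of $0$ and the $2^{2^l}-1$ other elements of $T$ with the largest maximum norms, or of all of $T$ if there are fewer. An element $t_k\in T\setminus T_l$ has $m_k^J\le2\omega_N2^{-2^l}$. Therefore, uniformly in $N'$,
$$\gamma_1(T,d_1)\le4\sum_{l\ge0}2^l\big(2\omega_N2^{-2^l}\big)^{1/(2J)}\to0.$$

Fix $\eta>0$ and $w\ge1$. Apply Lemma 3.3(d), let $N'\to\infty$, and use (4.3). With an absolute constant $C_0$, we obtain for all large $N$
$$P\Big(\sup_{k\ge N}|\langle t_k,\xi\rangle|>C_0\Gamma+\eta\Big)\le e^{-w}.$$
Thus $P(L>C_0\Gamma+\eta)\le e^{-w}$. Let $w\to\infty$ and $\eta\to0$. ∎

**Proof of Theorem 2.4:** Part (i) follows from Lemmas 3.8 and 3.5. Assume now $K^*<\infty$, and put $m_n=\|a_n\|_\infty$. By Lemma 3.8, $K<\infty$ for every numbering and $\sum_nm_n^{p+1}<\infty$. Zero rows may be ignored.

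(ii) We may assume $\sigma=1$ and $\Lambda<\lambda<\infty$. Then $\|a_n\|_2\to0$. By Lemma 3.7 we may replace $\varepsilon$ by $\xi$, where $|a_{ni}\xi_i|\le2m_n^{1/2}$. With $w_n=\min\{\lambda^2/(2s_n^2),\,m_n^{-1/4}\}$, inequality (3.1) gives
$$P\big(|\langle a_n,\xi\rangle|>\lambda+2m_n^{1/4}\big)\le4e^{-w_n}.$$
The right side is summable, which proves (ii).

(iii) Let $v_n=\|a_n\|_2$ and $\Lambda_0=\Lambda(v)$. Then $\Lambda_0\ge\Lambda/\sqrt2$, and $\Lambda_0=\Lambda$ for nonnegative weights. In view of (ii), it suffices to find a numbering with $\limsup_n|S_n|\ge\Lambda_0$ a.s. We may assume $\Lambda_0>0$.

The rows with $v_n^2\le m_n$ contribute a convergent series to (2.3) for every $\lambda$, so they do not affect $\Lambda_0$. List the other rows, of which there are infinitely many, as $n_1,n_2,\dots$ by nonincreasing $m_n$. Put $e_k=a_{n_k}/v_{n_k}$. By Lemma 3.8 and $(H_5)$,
$$\mu_k:=\|e_k\|_\infty\le m_{n_k}^{1/2}=O(k^{-1/(2p)}),\qquad \rho_k:=\|e_k\|_1/\sqrt{n_k}\to0.$$

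We renumber these rows one after another. Suppose that $e_1,\dots,e_{k-1}$ have been fixed, and let $\pi$ be a uniform random permutation of $\{1,\dots,n_k\}$. For $j<k$ put
$$Q_j=\sum_{i\le n_k}|e_{ji}|\,|e_{k,\pi(i)}|.$$
A uniformly permuted vector is negatively associated, hence NOD [13]. The terms of $Q_j$ lie in $[0,\mu_k]$, and $EQ_j\le\rho_k$ by the Cauchy–Schwarz inequality. Since $e^z\le1+2z$ on $[0,1]$, Lemma 3.1 gives $E\exp(Q_j/\mu_k)\le\exp(2\rho_k/\mu_k)$. Hence
$$P(Q_j>2\rho_k+\mu_k\log k)\le1/k.$$
Some permutation avoids all $k-1$ of these events, and we use it for row $n_k$. The resulting numbering satisfies $\max_{j<k}|\langle e_j,e_k\rangle|\to0$.

Fix $0<\theta<1$. For large $N$, the standard normal variables $\langle e_k,Z\rangle$, $k\ge N$, have pairwise correlations at most $\theta$. Let $G'_k=\sqrt\theta\,Z'_0+\sqrt{1-\theta}\,Z'_k$, with independent standard normal $Z'_0,Z'_1,\dots$. By Lemma 3.3(a),
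$$P(S_{n_k}\le\lambda\ \ \forall k\ge N)\le P(v_{n_k}G'_k\le\lambda\ \ \forall k\ge N).$$
If $v_{n_k}\to0$, then $\limsup_kv_{n_k}G'_k=\sqrt{1-\theta}\,\Lambda_0$ a.s. by (3.3). Otherwise this upper limit is a.s. infinite. In both cases the right side vanishes for $\lambda<\sqrt{1-\theta}\,\Lambda_0$. This holds for all large $N$, so $\limsup_nS_n\ge\sqrt{1-\theta}\,\Lambda_0$ a.s. Let $\theta\to0$. ∎

**Proof of Theorem 2.5:** (i) Necessity is Lemma 3.5. Suppose $K<\infty$. By Lemma 3.4 and (3.4), $\max_i|a_{ni}\varepsilon_{ni}|\to0$ a.s. We may split the weights by sign, rescale them, and replace the errors by their negatives. It is therefore enough to prove $\limsup_nS_n\le0$ a.s. when $a_{ni}\ge0$ and $b_n=\sum_ia_{ni}\le1$.

Fix $\eta>0$, and choose $R\ge1$ with $\sup_{n,i}E(\varepsilon_{ni}+R)^-\le\eta$. Put $\mu=R+\eta$, $\rho=\min(p,2)$ and
$$Q=\frac{\kappa+2}{\log(1+\eta/\mu)},\qquad k=\lceil Q\log n\rceil,\qquad y=\min\Big(1,\frac{\delta(\rho-1)}{2Q}\Big).$$
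Define
$$U_{ni}=\min\big(a_{ni}(\varepsilon_{ni}+R)^+,\,y\big),\qquad V_n=R(1-b_n)+\sum_iU_{ni}.$$
Then $V_n\ge0$ and $EV_n\le\mu$. Almost surely the truncation at $y$ is eventually inactive, and then $S_n+R\le V_n$.

The power $V_n^k$ is a polynomial in the $U_{ni}$ with nonnegative coefficients, and each monomial involves at most $k$ of them. For large $n$ we have $k\le d_n$. So Lemma 3.1 gives $EV_n^k\le M_nE\widetilde V_n^k$, where $\widetilde V_n$ is formed from independent copies of the $U_{ni}$.

Put $\theta=k/\mu\le k$. We have $z^k\le\mu^ke^{\theta(z-\mu)}$ for $z\ge0$, and
$$Ee^{\theta U_{ni}}\le\exp\big(\theta EU_{ni}+\theta^2e^{\theta y}EU_{ni}^2\big).$$
It follows that
$$E\widetilde V_n^k\le\mu^k\exp\Big(k^2e^{ky}\sum_iEU_{ni}^2\Big).$$
Here $\sum_iEU_{ni}^2\le\sum_iEU_{ni}^\rho\le Cn^{-\delta(\rho-1)}$ and $e^{ky}\le en^{\delta(\rho-1)/2}$, so the exponent tends to zero. By Markov's inequality, for large $n$,
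$$P(V_n>\mu+\eta)\le2M_n(1+\eta/\mu)^{-k}=O(n^{-2}).$$
Hence $\limsup_nS_n\le2\eta$ a.s., and $\eta$ is arbitrary.

(ii) We have $K\le\sum_{n,i}|a_{ni}|^p=\sum_nk_n^{1-p}$, which is finite for $p>1+1/\alpha$.

Choose $0<\beta<1$ so that $\beta d_n\le\frac{1-\alpha}2\log n$ for large $n$. In row $n$ select $m=2\lfloor k_n/2\rfloor$ indices with nonzero weight, and generate the errors at these indices as follows.

- With probability $1-1/n$, they form a uniformly chosen sign vector with sum zero.
- With probability $1/(2n)$, they are independent signs with mean $\beta$.
- With probability $1/(2n)$, they are independent signs with mean $-\beta$.

The other errors in the row are independent symmetric signs, independent of the selected ones. Different rows are independent. Every error is then a symmetric sign.

For $2\le j\le\min(d_n,m)$, the probability that $j$ given selected errors all equal $1$ is at most
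$$2^{-j}\Big(1-\frac1{m-1}+\frac{e^{\beta d_n}}n\Big).$$
This is at most $2^{-j}$ for large $n$, because $m\sim n^\alpha$ and $e^{\beta d_n}/n\le n^{-(1+\alpha)/2}$. By symmetry the same bound holds for the value $-1$. For sign variables these bounds imply (1.3) with $M=1$ whenever $|I|\le d_n$. In the finitely many remaining rows we use independent signs.

By the weak law of large numbers, $P(S_n>\beta/2)\ge(1-o(1))/(2n)$. The rows are independent, so a.s. $S_n>\beta/2$ infinitely often. Together with $(H_2)$, this proves (ii). ∎
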